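# Quickest Detection of Growing Dynamic Anomalies in Uncalibrated Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quickest detection of an anomaly that moves and grows in a network of $L$ independent, homogeneous sensors is considered. The anomaly never covers the whole network, and delay is measured by Lorden's criterion along the worst path. The mean time to false alarm is required to be at least $\gamma$ for every common sensor distribution, rather than for one known distribution. For fixed $L$, the optimal delay is determined to first order and is attained by a rule that knows neither the distributions nor the growth schedule. A phase transition is then established for large networks, assuming fixed anomaly sizes, a likelihood ratio with finite third moment, and $\log L=o(\log\gamma)$. The optimal delay is of order $L\log\gamma$ if an explicit function of the growth schedule exceeds one, and of order $L^2\log\gamma$ if it is below one. At the threshold it is of order $L^{3/2}\log\gamma$, provided that $L\log L=o(\log\gamma)$. All leading constants are identified. Finally, if the common distribution may also drift, the delay is at least $(1-o(1))\log\gamma/B$ for all network and anomaly sizes, where $B$ is the Bhattacharyya distance at a single sensor. The constant in this bound is sharp.

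## 1. Introduction

In quickest change detection (QCD), a decision maker watches a data stream and must announce a change in its distribution promptly while keeping false alarms rare [1]. We work in Lorden's minimax formulation [2]. There, the delay is evaluated at the least favorable changepoint and history, and the mean time to false alarm (MTFA) must be at least $\gamma$.

For sensor networks, much of the literature treats an unknown but fixed set of affected nodes [3], [4]. Rovatsos, Veeravalli, Towsley and Swami [5] let this set move arbitrarily and grow at unknown times. Using the theory of transient QCD [6], they proved that a mixture-WD-CuSum test minimizes the worst-path delay to first order. For constant anomaly size and homogeneous sensors, an exactly optimal test appears in [7].

These works take the pre-change distribution, or *baseline*, to be known. Composite pre-change classes with a stationary post-change law are studied in [8]–[10]. In fixed-sample testing for one stationary outlier, ignorance of the distributions costs nothing in the error exponent as the number of streams grows, since the streams can be compared with each other [11]. A moving anomaly defeats this comparison, because it can give every sensor the same marginal distribution.

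In this work, we determine how much of the guarantee in [5] survives when false alarms must be controlled for all baselines. Two sources of evidence remain: the weak negative dependence created by a fixed number of anomalous nodes, and the growth of that number. Theorem 1 shows that these two terms give the optimal first-order delay in a fixed network. Theorem 2, our main result, shows that they produce a sharp threshold in large networks with fixed anomaly sizes, under the moment and scaling conditions listed in the abstract. On one side of the threshold, the known-baseline delay is preserved up to a constant factor. On the other, every test loses a factor of order $L$. Theorem 3 gives a lower bound that no number of sensors can overcome when the baseline drifts or the anomaly does not grow.

Our converse combines the averaging over paths of [5] with the block argument of Lai [12]. For constant size, it is an instance of the composite-class bound in [9]. Our test builds on the e-variable of Turner, Ly and Grünwald [13]. The dependence term is the divergence of a permutation mixture from the product of its marginals, for which dimension-free bounds are known [14]–[16]. To obtain the constants needed here, we use the orthogonal expansion of Han and Niles-Weed [15] and, like Tang and Polyanskiy [14], anti-concentration of Bernoulli sums.

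## 2. Problem Model

At time $k$ the network reports $\mathbf X[k]\in\mathbb R^L$. Let $g$ and $f$ be densities with respect to a common $\sigma$-finite measure, with Kullback–Leibler (KL) divergence $0<D(f\|g)<\infty$. Given the anomaly's path, all readings are independent. They have density $f$ at affected nodes and $g$ elsewhere.

The anomaly appears at time $\nu$ and passes through $K=n-m+1$ phases, where $1\le m\le n<L$. In phase $i$ it has size $s_i=m+i-1$. Phase $i<K$ lasts $d_i\ge0$ steps, and phase $K$ lasts forever. We write $\sigma_k$ for the size at the $k$-th post-change instant. The path $\mathbf S$ is any deterministic sequence of sets of these sizes. With $\mathcal F_k$ generated by the first $k$ observations, the delay metric of [5] is
$$
\mathrm{WADD}_{\mathbf d}(\tau)=\sup_{\mathbf S}\sup_{\nu\ge1}\operatorname{ess\,sup}\mathbb E^{\mathbf S}_{\nu,\mathbf d}[\tau-\nu+1\mid\mathcal F_{\nu-1},\tau\ge\nu].
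$$

We compare three false alarm constraints. Let $\mathcal C^j_\gamma$ consist of the stopping times with mean at least $\gamma$ whenever the vectors $\mathbf X[k]$ are independent and:

- $j=0$ (known baseline): $\mathbf X[k]\sim g^{\otimes L}$;
- $j=1$ (unknown baseline): $\mathbf X[k]\sim h^{\otimes L}$, for any distribution $h$;
- $j=2$ (drifting baseline): $\mathbf X[k]\sim h_k^{\otimes L}$, for any distributions $h_1,h_2,\dots$.

The optimal delays are
$$
\Delta_j=\inf_{\tau\in\mathcal C^j_\gamma}\mathrm{WADD}_{\mathbf d}(\tau).
$$
The problem of [5] is the case $j=0$. The infimum includes tests designed with knowledge of $f$, $g$ and $\mathbf d$, so our lower bounds apply to such tests too.

Let $\bar p_s$ be the density of $\mathbf X[k]$ when a uniformly random set of $s$ nodes is affected. For real $y\in[0,L)$, put
$$
q_y=g+\frac yL(f-g),\qquad Q_y=q_y^{\otimes L}.
$$
Define $I_s=D(\bar p_s\|Q_0)$ and $C_s=D(\bar p_s\|Q_s)$. Every marginal of $\bar p_s$ equals $q_s$, so
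$$
D(\bar p_s\|Q_y)=C_s+L\,D(q_s\|q_y).\tag{1}
$$
The first term measures dependence between sensors. The second measures the shift of their common marginal.

## 3. Matched-Baseline Mixture Algorithm

The proposed rule compares each candidate anomaly with the baseline that imitates it best. For a size sequence $\mathbf u\in\{1,\dots,L-1\}^T$, define
$$
y^0_k=0,\qquad y^1_k=\frac{u_1+\dots+u_T}{T},\qquad y^2_k=u_k.
$$
On a window of observations $\mathbf x_1,\dots,\mathbf x_T$, let
$$
Z_j(\mathbf u)=\sum_{k=1}^T\log\frac{\bar p_{u_k}(\mathbf x_k)}{Q_{y^j_k}(\mathbf x_k)},\tag{2}
$$
where a ratio with zero denominator is set to zero.

A *dictionary* is a countable set of density pairs $\theta=(f',g')$ with weights $w_\theta>0$ summing to at most one. We write $Z^\theta_j$ for (2) computed with $\theta$ in place of $(f,g)$. For $j=0$, only the dictionary $\{(f,g)\}$ is used.

For $j=1,2$ we also use a *universal dictionary*. Let $\mathcal P_r$ partition $\mathbb R$ into the dyadic intervals of length $2^{-r}$ in $[-r,r)$ and the two remaining half-lines. The universal dictionary contains all pairs of strictly positive rational probability vectors on $\mathcal P_r$, for all $r\ge1$. These pairs are applied to the quantized readings.

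Split $\mathbf u$ into maximal constant runs. Let $\pi(\mathbf u)$ be the product over the runs of $[2s(s+1)r(r+1)]^{-1}$, where $s$ is the value of a run and $r$ is its length. Sequences with $J$ runs have total weight at most $2^{-J}$, so $\sum_{\mathbf u}\pi(\mathbf u)\le1$.

The stopping time $\tau_j$ is the first $k$ at which
$$
Z^\theta_j(\mathbf u)\ge\log\frac{2\gamma}{w_\theta\,\pi(\mathbf u)}\tag{3}
$$
holds on the latest $T$ observations, for some $T\le k$, some $\mathbf u$ of length $T$ and some $\theta$. The rule does not use $m$, $n$ or $\mathbf d$. With the universal dictionary, it does not use $f$ or $g$ either.

## 4. Main Results

This section states the results and outlines the supporting lemmas. Complete proofs are in the Appendix. For a statistic indexed by $\mathbf u$, the symbols $\bar{\mathbb P}$ and $\bar{\mathbb E}$ refer to independent observations $\mathbf x_k\sim\bar p_{u_k}$. We write $\boldsymbol\sigma^T=(\sigma_1,\dots,\sigma_T)$.

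**Lemma 1.** *For $j\in\{0,1,2\}$, every integer $T\ge1$ and every real $z$,*
$$
\Delta_j\ge T\left(1-\bar{\mathbb P}\big(Z_j(\boldsymbol\sigma^T)>z\big)-\frac{Te^z}{\gamma}\right).
$$

*Proof sketch.* Under the imitating baseline, some block of length $T$ has conditional alarm probability at most $T/\gamma$. We start the anomaly in that block, average over its paths and change measure.

For the matching upper bound, let $\varepsilon_\theta(\mathbf u)$ be the $\bar{\mathbb P}$-probability that (3) fails.

**Lemma 2.** *The rule $\tau_j$ belongs to $\mathcal C^j_\gamma$. Suppose that a dictionary entry $\theta$ and an integer $U$ satisfy $\varepsilon_\theta(\mathbf u)\le1/2$ for every constant sequence $\mathbf u$ of length $U$ with value in $\{m,\dots,n\}$. Then, for every $T\ge1$,*
$$
\mathrm{WADD}_{\mathbf d}(\tau_j)\le T+2KU\,\varepsilon_\theta(\boldsymbol\sigma^T).
$$

*Proof sketch.* The arithmetic–geometric mean inequality controls false alarms for all baselines. By symmetry, the law of each statistic does not depend on the path.

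The next lemma controls the dependence term. For $1\le s<L$, put
$$
\lambda_s=\frac sL\Big(1-\frac sL\Big)\int\frac{(f-g)^2}{q_s},\qquad B=-\log\int\sqrt{fg}.
$$

**Lemma 3.** *For $1\le s<L$,*
$$
0<C_s\le\log\int\frac{\bar p_s^{\,2}}{Q_s}\le\frac12\log\frac1{1-\lambda_s}\le\min\Big\{B,\ \frac{I_s-C_s}{s}\Big\}.
$$

*Proof sketch.* The integral is a polynomial in $\lambda_s$ with nonnegative coefficients. It is also a ratio of point probabilities of two Bernoulli sums. The first description handles small $\lambda_s$, and the second handles large $\lambda_s$.

The permanent inequality of [15], which applies to any number of components, gives this bound without the factor $1/2$. That factor makes Theorem 3 sharp.

By the *staircase with lengths* $l_1,\dots,l_{K-1}$ we mean the function on $[0,\infty)$ that equals $s_1,\dots,s_{K-1}$ on consecutive intervals of these lengths, and equals $n$ afterwards. We scale the phase durations as in [5].

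**Theorem 1 (fixed network).** *Fix $f,g,L,m,n$. Suppose that $d_iI_{s_i}/\log\gamma\to c_i\in[0,\infty]$ as $\gamma\to\infty$. Let $\sigma(\cdot)$ be the staircase with lengths $c_i/I_{s_i}$, and let $\bar\sigma(t)$ be its average on $[0,t]$. Define*
$$
F_2(t)=\int_0^tC_{\sigma(v)}\,dv,\qquad F_1(t)=F_2(t)+L\int_0^tD\big(q_{\sigma(v)}\|q_{\bar\sigma(t)}\big)\,dv.
$$
*For $j=1,2$, the equation $F_j(t)=1$ has a unique solution $t_j$. With the universal dictionary,*
$$
\Delta_j\sim\mathrm{WADD}_{\mathbf d}(\tau_j)\sim t_j\log\gamma.
$$

We now let the network grow with $\gamma$. For finite $c_1,\dots,c_{K-1}\ge0$, set
$$
\kappa=\int\frac{(f-g)^2}{g},\qquad\Lambda=\frac{2L}{\kappa},\qquad
\Theta=\sum_{i<K}c_i\frac{(n-s_i)^2}{s_i^2},\qquad M=\sum_{i<K}c_i\frac{n-s_i}{s_i^2}.
$$
Let $\sigma_*$ be the staircase with lengths $c_i/s_i^2$. Define $x_0$, and $x_1$ when $\Theta>1$, as the unique solutions of
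$$
\int_0^{x_0}\sigma_*(v)^2\,dv=1,\qquad\min_y\int_0^{x_1}(\sigma_*(v)-y)^2\,dv=1.
$$

**Theorem 2 (phase transition).** *Fix $m,n$, finite constants $c_i$, and $f,g$ with $\int f^3/g^2<\infty$. Let $\gamma\to\infty$ and $L\to\infty$ with $\log L=o(\log\gamma)$, and let $d_i=\lfloor c_i\log\gamma/I_{s_i}\rfloor$. Then:*

*i) $\Delta_0\sim x_0\Lambda\log\gamma$ and $\Delta_2\sim n^{-2}\Lambda^2\log\gamma$.*

*ii) For an unknown baseline,*
$$
\Delta_1\sim\begin{cases}
x_1\,\Lambda\log\gamma,&\Theta>1,\\[3pt]
\dfrac Mn\,\Lambda^{3/2}\log\gamma,&\Theta=1\ \text{ and }\ L\log L=o(\log\gamma),\\[6pt]
\dfrac{1-\Theta}{n^2}\,\Lambda^2\log\gamma,&\Theta<1.
\end{cases}
$$

*iii) In each of these cases $\mathrm{WADD}_{\mathbf d}(\tau_j)\sim\Delta_j$, provided that the dictionary contains $(f,g)$ with a fixed weight.*

The last theorem places no restriction on how the anomaly size compares with $L$, beyond $n<L$.

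**Theorem 3 (limits for all network sizes).**

*i) As $\gamma\to\infty$, uniformly in $L,m,n$ and $\mathbf d$,*
$$
\Delta_2\ge\frac{\log\gamma}{B}-O(\log\log\gamma),
$$
*with an implied constant depending only on $B$. If $m=n$, the same bound holds for $\Delta_1$.*

*ii) If $m=n$ and $L$ is fixed, then $\Delta_1/\Delta_0\to I_m/C_m\ge m+1$.*

*iii) As statements for all $f,g,L,m$, part i) fails if $B$ is replaced by $aB$ with $0<a<1$, and part ii) fails if $m+1$ is replaced by $am$ with $a>2$.*

## 5. Examples and Discussion

Consider an anomaly that grows from one node to two, and write $c=c_1$. Then $\Theta=M=c$. Under the respective hypotheses of Theorem 2, the loss caused by an unknown baseline is as follows.

| Transient phase | $\Delta_1/\Delta_0$ to first order |
|---|---|
| $c<1$ | $\Lambda(1-c)/(1+3c)$ |
| $c=1$ | $\sqrt\Lambda/2$ |
| $c>1$ | $c^2/(c-1)$ |

With a known baseline, earlier growth never increases the first-order delay. With an unknown baseline, earlier growth can increase it by a factor of order $L$. The early phases serve as a reference sample for the later ones, and $\Theta\log\gamma$ is, to first order, all the evidence that this comparison can provide. If it falls short of $\log\gamma$, the remainder must come from the dependence between sensors, at rate $n^2/\Lambda^2$ per step.

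For the pair $g=\mathcal N(0,1)$, $f=\mathcal N(1,1)$ simulated in [5], we have $\Lambda=2L/(e-1)$ and $B=1/8$. Under a drifting baseline, the delay is therefore at least $(8-o(1))\log\gamma$, even if half of an arbitrarily large network is affected.

Our lower bounds for $j=1,2$ use only the baselines $q_y$ with $m\le y\le n$. These lie within total variation distance $n/L$ of $g$. Hence the same delays result if false alarms need only be controlled under calibration errors of that size.

Two limitations should be noted. Lorden's criterion gives no credit for a long and typical pre-change record, and we make no claim about criteria that do. Also, the rule (3) establishes achievability but, unlike the test of [5], is not recursive.

## 6. Appendix

Throughout, $b=\log\gamma$. By (1),
$$
G_j(T):=\bar{\mathbb E}Z_j(\boldsymbol\sigma^T)=\sum_{k=1}^T\Big[C_{\sigma_k}+L\,D\big(q_{\sigma_k}\|q_{y_k^j}\big)\Big].\tag{4}
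$$
For fixed $\theta$, and $\mathbf u$ of length $T\ge2$ with at most $K$ runs and entries at most $n$, the threshold in (3) is $b+O(\log T)$, uniformly in $L$.

### Proof of Lemma 1

Let $\tau\in\mathcal C^j_\gamma$, and form $y^j_k$ from $\boldsymbol\sigma^T$. Under a law $\mathbb Q$, let the observations be independent with $\mathbf X[rT+k]\sim Q_{y^j_k}$ for all $r\ge0$ and $1\le k\le T$. Constraint $j$ covers this law, so $\mathbb E_{\mathbb Q}\tau\ge\gamma$.

There is an $r$ with $\mathbb Q(\tau>rT)>0$ and
$$
\mathbb Q\big(\tau\le(r+1)T\mid\tau>rT\big)\le T/\gamma.\tag{5}
$$
Otherwise, summing the probabilities of stopping in each block would give
$$
1>\frac T\gamma\sum_{r\ge0}\mathbb Q(\tau>rT)\ge\frac{\mathbb E_{\mathbb Q}\tau}{\gamma}\ge1.
$$

Put $\nu=rT+1$ and $E=\{\tau<\nu+T\}$. Let $\mu$ be the law of the first $\nu-1$ observations under $\mathbb Q(\cdot\mid\tau\ge\nu)$. Since $q_y\ll g$, the law $\mu$ is absolutely continuous with respect to the true pre-change law. Hence, for each of the finitely many paths on the next $T$ steps,
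$$
\mathrm{WADD}_{\mathbf d}(\tau)\ge T\,\mathbb P^{\mathbf S}_{\nu,\mathbf d}(E^c\mid\mathcal F_{\nu-1})\qquad\mu\text{-a.s.}
$$
Averaging uniformly over these paths and integrating against $\mu$ gives $\mathrm{WADD}_{\mathbf d}(\tau)\ge T(\mu\otimes\bar{\mathbb P})(E^c)$.

On $\mathcal F_{\nu+T-1}$, the density of $\mu\otimes\bar{\mathbb P}$ with respect to $\mathbb Q(\cdot\mid\tau\ge\nu)$ is $\exp Z_j(\boldsymbol\sigma^T)$. By (5),
$$
(\mu\otimes\bar{\mathbb P})(E)\le\bar{\mathbb P}\big(Z_j(\boldsymbol\sigma^T)>z\big)+e^zT/\gamma.\qquad\blacksquare
$$

### Proof of Lemma 2

First let $j=1$. Fix $\theta=(f',g')$, a baseline $h$, and a sequence $\mathbf u$ of length $T$ with average $y$. Put $\alpha=\mathbb E_h[f'/q'_y]$ and $\beta=\mathbb E_h[g'/q'_y]$, where $q_y'$ is formed from $\theta$. Then $(y/L)\alpha+(1-y/L)\beta\le1$. As in [13], independence and the arithmetic–geometric mean inequality give
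$$
\mathbb E_h\,e^{Z_1^\theta(\mathbf u)}=\alpha^{Ty}\beta^{T(L-y)}\le1.
$$
For $j=2$, apply this with $T=1$ at each instant and multiply. For $j=0$, the variable $e^{Z_0(\mathbf u)}$ is a likelihood ratio with respect to the baseline, so its mean is one.

Markov's inequality and a union bound over $(\theta,\mathbf u)$ show that an alarm at any given time has probability at most $1/(2\gamma)$. The MTFA is therefore at least $\sum_{k\ge0}(1-k/(2\gamma))^+\ge\gamma$.

Each statistic is unchanged when the sensors are permuted separately at each instant. On a post-change window with sizes $\mathbf u$, the law of $Z^\theta_j(\mathbf u)$ is thus the same for all paths, and equals its law under $\bar{\mathbb P}$. In particular, (3) fails on the first $T$ post-change observations with probability $\varepsilon_\theta(\boldsymbol\sigma^T)$.

Divide the remaining time into blocks of $K$ windows of length $U$. The size changes at most $K-1$ times, so each block contains a window of constant size. That window satisfies (3) with probability at least $1/2$. These events are independent of each other, of the first window and of $\mathcal F_{\nu-1}$. After a failure on the first window, the expected number of blocks needed is therefore at most two. $\blacksquare$

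### Proof of Lemma 3

Write $\rho=s/L$, $q=q_s$, $\lambda=\lambda_s$ and $\psi=(f-g)/q$. Then
$$
f/q=1+(1-\rho)\psi,\qquad g/q=1-\rho\psi,\qquad\mathbb E_q\psi=0.
$$
Multiplying the first two identities and applying Cauchy–Schwarz,
$$
1-\lambda=\int\frac{fg}{q}\ge\Big(\int\sqrt{fg}\Big)^2=e^{-2B}.
$$
This proves the bound by $B$.

*An expansion.* Let $\xi\in\{0,1\}^L$ indicate a uniformly random set of size $s$, and put $\mu_r=\mathbb E\prod_{\ell\le r}(\xi_\ell-\rho)$. Then $\mu_1=0$ and $\mu_2=-\rho(1-\rho)/(L-1)$. Moreover,
$$
R:=\frac{\bar p_s}{Q_s}=\mathbb E_\xi\prod_{\ell=1}^L\big(1+(\xi_\ell-\rho)\psi(X_\ell)\big)=\sum_{J\subseteq\{1,\dots,L\}}\mu_{|J|}\prod_{\ell\in J}\psi(X_\ell).\tag{6}
$$
The terms of the sum are orthogonal under $Q_s$. Hence $\mathbb E_{Q_s}R^2=A(\lambda)$, where
$$
A(x)=1+\sum_{r=2}^La_rx^r,\qquad a_r=\binom Lr\frac{\mu_r^2}{(\rho(1-\rho))^r}\ge0,\qquad a_2=\frac{L}{2(L-1)}.\tag{7}
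$$
Since $\lambda>0$, we have $A(\lambda)>1$. Thus $\bar p_s\ne Q_s$ and $C_s>0$. Jensen's inequality gives $C_s\le\log A(\lambda)$.

*A probabilistic formula.* If $\xi'$ is an independent copy of $\xi$, then
$$
A(x)=\mathbb E\prod_\ell\Big(1+x\frac{(\xi_\ell-\rho)(\xi'_\ell-\rho)}{\rho(1-\rho)}\Big).
$$
For $x\in[0,1]$, consider the channel that keeps a bit with probability $x$ and otherwise redraws it from $\mathrm{Bernoulli}(\rho)$. The $\ell$-th factor above is its transition probability from $\xi_\ell$ to $\xi'_\ell$, divided by the $\mathrm{Bernoulli}(\rho)$ probability of $\xi_\ell'$. Summing over $\xi'$ gives
$$
A(x)=\frac{\mathbb P(N_x=s)}{\beta_0},\qquad\beta_0=\mathbb P(\mathrm{Bin}(L,\rho)=s).\tag{8}
$$
Here $N_x$ is the sum of independent $\mathrm{Bin}(s,x+(1-x)\rho)$ and $\mathrm{Bin}(L-s,(1-x)\rho)$ variables. Its variance is $v(1-x^2)$, where $v=s(L-s)/L$.

*The bound $A(x)\le(1-x)^{-1/2}$.* For $0<x<1$ and $w=\sqrt{1-x}$,
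$$
\frac{(1-x)^{-1/2}-1}{x^2}=\frac1{w(1-w)(1+w)^2}.
$$
The denominator on the right is largest at $w=(1+\sqrt{17})/8$, where it is less than $5/8$. For $w\le1/2$ it is at most $9/16$. It therefore suffices to prove, for each $x$, either the bound itself or one of
$$
A(x)\le1+1.6x^2,\qquad\text{or}\qquad A(x)\le1+\tfrac{16}9x^2\ \text{ with }x\ge\tfrac34.\tag{9}
$$

Suppose that $s\in\{1,L-1\}$. Then $A(1)=1/\beta_0=(1-1/L)^{-(L-1)}\le e$. Since $a_2\le1$, (7) gives $A(x)\le1+x^2+(e-2)x^3$. This implies the first alternative in (9) for $x\le3/4$ and the second for $x\ge3/4$.

Suppose instead that $2\le s\le L-2$. The Stirling bounds $1<r!/(\sqrt{2\pi r}(r/e)^r)<e^{1/(12r)}$ of [18] give
$$
\beta_0\sqrt v\ge(2\pi)^{-1/2}e^{-1/(12v)}.
$$
For $L\ge5$ we have $v\ge6/5$, so $\beta_0\sqrt v>0.372$. For $L=4$, directly, $\beta_0\sqrt v=0.375$.

The theorem of [17] states that every point probability of a sum of independent Bernoulli variables is at most $0.4688\ldots$ divided by its standard deviation. Since $0.469/0.372<1.2608$, (8) yields
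$$
A(x)\le1.2608\,(1-x^2)^{-1/2}.
$$
For $x\ge0.6$ this is at most $(1-x)^{-1/2}$, because $1.2608^2<1.6$. It also gives $A(0.6)\le1.576$. For $x\le0.6$, (7) then gives $A(x)\le1+0.576(x/0.6)^2=1+1.6x^2$, as required.

*The bound by $(I_s-C_s)/s$.* Let $W=1-g/q=\rho\psi$. This variable is bounded and less than one, with $\mathbb E_qW=0$ and $\mathbb E_fW=\lambda$. For $0\le t<1$, put
$$
H(t)=\mathbb E_q\frac W{1-tW}=\mathbb E_q\frac{tW^2}{1-tW}\ge0.
$$
Then $D(q\|g)=\int_0^1H(t)\,dt$. Jensen's inequality and the identity $f/q=1+\frac{1-\rho}{\rho}W$ give
$$
\frac{t\lambda}{1-t\lambda}\le\mathbb E_f\frac{tW}{1-tW}=\Big(t+\frac{1-\rho}\rho\Big)H(t)\le\frac{H(t)}\rho.
$$
Integrating and using (1),
$$
I_s-C_s=L\,D(q\|g)\ge s\sum_{r\ge1}\frac{\lambda^r}{r+1}\ge\frac s2\log\frac1{1-\lambda}.\qquad\blacksquare
$$

### Proof of Theorem 1

For $y\in[1,L-1]$, both $f/q_y$ and $g/q_y$ are at most $L$. In particular, $D(q_s\|q_y)$ is continuous in $y$ on this interval, so $F_1$ and $F_2$ are continuous.

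Since $q_y$ is affine in $y$,
$$
\int_0^tD(q_{\sigma(v)}\|q_y)\,dv=\int_0^tD(q_{\sigma(v)}\|q_{\bar\sigma(t)})\,dv+tD(q_{\bar\sigma(t)}\|q_y).
$$
Thus $F_1-F_2$ is a minimum over $y$ of nondecreasing functions of $t$, and is itself nondecreasing. As $C_s>0$, both $F_j$ increase strictly from $0$ to $\infty$. So $t_j$ exists and is unique. By (4), $G_j(\lceil tb\rceil)/b\to F_j(t)$.

*Lower bound.* Let $0<t<t_j$ and $T=\lceil tb\rceil$. Each summand of $Z_j(\boldsymbol\sigma^T)$ is the logarithm of a likelihood ratio bounded by $L^L$. Since $x\log^2x$ is bounded on $(0,L^L]$, the summands have uniformly bounded second moments under $\bar{\mathbb P}$. Chebyshev's inequality gives $Z_j(\boldsymbol\sigma^T)/b\to F_j(t)<1$ in probability. Lemma 1 with $z=b(1+F_j(t))/2$ yields $\Delta_j\ge(1-o(1))tb$.

*Upper bound.* Let $t>t_j$ and $T=\lceil tb\rceil$. Consider the finitely many pairs $(s,y)$ with $m\le s\le n$ and $y\in\{s,\bar\sigma(t)\}$.

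The partitions $\mathcal P_r$ are nested and generate the Borel sets. Hence the divergence between the quantized versions of $\bar p_s$ and $Q_y$ tends to $D(\bar p_s\|Q_y)$ as $r\to\infty$. For fixed $r$, let $\bar p'_s$ and $Q'_y$ be formed from a pair $(f',g')$ on $\mathcal P_r$. The quantity $\mathbb E_{\bar p_s}\log(\bar p'_s/Q'_y)$ is continuous in $(f',g')$ at the quantized true pair, because both limiting probabilities are positive on every cell charged by $\bar p_s$. A single entry $\theta$ of the universal dictionary can therefore approximate all these divergences as closely as desired.

For a fixed entry, the summands of $Z_j^\theta$ are bounded and are Lipschitz in $y$. We may thus choose $\theta$ so that:

- $Z_j^\theta(\boldsymbol\sigma^T)/b$ converges in probability to a limit greater than one;
- on a window of constant size, the summands have positive mean.

The first property gives $\varepsilon_\theta(\boldsymbol\sigma^T)\to0$. The second verifies the hypothesis of Lemma 2 with $U=O(b)$. Hence $\mathrm{WADD}_{\mathbf d}(\tau_j)\le tb+o(b)$. Letting $t\to t_j$ in both bounds completes the proof. $\blacksquare$

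Before proving Theorem 2, we establish estimates that are uniform in the network size.

**Lemma 4.** *Fix $n$ and $f,g$ with $\int f^3/g^2<\infty$. As $L\to\infty$, uniformly in $s\in\{1,\dots,n\}$ and $y\in[0,n]$,*
$$
L\,D(q_s\|q_y)=\frac{(s-y)^2}{\Lambda}\big(1+O(1/L)\big),\qquad C_s=\frac{s^2}{\Lambda^2}(1+o(1)).\tag{10}
$$
*Furthermore, there is a constant $K_1\ge1$ such that, for all large $L$, all $j$ and all $\mathbf u$ with entries at most $n$, the variable $Z=Z_j(\mathbf u)$ and its mean $G=\bar{\mathbb E}Z$ satisfy*
$$
\log\bar{\mathbb E}\,e^{t(Z-G)}\le K_1t^2G,\qquad|t|\le1/4.\tag{11}
$$

*Proof.* Let $\phi(z)=(1+z)\log(1+z)-z$. For $z\ge-1$,
$$
0\le\phi(z)\le z^2,\qquad|\phi(z)-z^2/2|\le|z|^3/2.
$$
For $L\ge2n$ we have $q_y\ge g/2$ and $|1/q_y-1/g|\le2n|f-g|/(Lg^2)$. Since $\int|f-g|^3/g^2<\infty$, it follows that $\int(f-g)^2/q_y=\kappa+O(1/L)$. The first estimate in (10) now follows from
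$$
D(q_s\|q_y)=\int q_y\,\phi\Big(\frac{(s-y)(f-g)}{Lq_y}\Big).
$$
We also obtain $\lambda:=\lambda_s\sim2s/\Lambda$.

Under $Q_s$, the variables $\zeta_\ell=\psi(X_\ell)/(\mathbb E_{q_s}\psi^2)^{1/2}$ are i.i.d. with mean zero, variance one and third absolute moment bounded in $L$. The degree-two part of (6) is
$$
-\frac{\lambda}{2(L-1)}\Big[\Big(\sum_\ell\zeta_\ell\Big)^2-\sum_\ell\zeta_\ell^2\Big].
$$
For $\lambda\le1/2$, the higher-degree part has second moment at most $(2\lambda)^3A(1/2)\le\sqrt2\,(2\lambda)^3$.

By Lyapunov's central limit theorem and the weak law of large numbers, $Y_L=(R-1)/\lambda$ converges in law to $Y=(1-N^2)/2$, where $N$ is standard normal. By (7), $\mathbb EY_L^2\to1/2=\mathbb EY^2$, so the variables $Y_L^2$ are uniformly integrable. They dominate $\phi(\lambda Y_L)/\lambda^2$, which converges in law to $Y^2/2$. Therefore
$$
\frac{C_s}{\lambda^2}=\frac{\mathbb E_{Q_s}\phi(\lambda Y_L)}{\lambda^2}\longrightarrow\frac14.
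$$
This is the second estimate in (10).

We turn to (11). There is an absolute constant $K_0$ such that $x\log^2x\,\max(x,1/x)^{1/2}\le2K_0(x-1)^2$ for all $x>0$. Together with $e^z\le1+z+\frac12z^2e^{|z|}$, this shows that for any $P\ll Q$ and $|t|\le1/2$,
$$
\log\mathbb E_P(dP/dQ)^t\le tD(P\|Q)+K_0t^2\chi^2(P\|Q),\tag{12}
$$
whenever $\chi^2(P\|Q)=\mathbb E_Q(dP/dQ-1)^2$ is finite.

Write $\bar p_s/Q_y=R\prod_\ell\omega(X_\ell)$ with $\omega=q_s/q_y$. The arithmetic–geometric mean inequality gives
$$
\mathbb E_{\bar p_s}\prod_\ell\omega(X_\ell)^{2t}=(\mathbb E_f\omega^{2t})^s(\mathbb E_g\omega^{2t})^{L-s}\le(\mathbb E_{q_s}\omega^{2t})^L.
$$
By Cauchy–Schwarz, (12) and (1), for $|t|\le1/4$,
$$
\log\mathbb E_{\bar p_s}(\bar p_s/Q_y)^t\le tD(\bar p_s\|Q_y)+2K_0t^2\big[A(\lambda)-1+L\chi^2(q_s\|q_y)\big].
$$
Here $A(\lambda)-1=O(\lambda^2)$ and $L\chi^2(q_s\|q_y)\le2\kappa(s-y)^2/L$. By (10) and (1), the bracket is at most a constant times $D(\bar p_s\|Q_y)$. Summing over the independent observations proves (11). $\blacksquare$

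### Proof of Theorem 2

*Reduction to $G_j$.* Let $\eta=\eta(\gamma)\in(0,1]$ satisfy $\eta^2b/\log L\to\infty$. Let $T$ lie between a positive constant times $Lb$ and a constant times $L^2b$. Eventually $\eta b\ge\max\{\eta^2b,\sqrt b\}$, so $\log T=o(\eta b)$. We claim that
$$
\begin{aligned}
G_j(T)\le(1-\eta)b&\ \Longrightarrow\ \Delta_j\ge(1-o(1))T,\\
G_j(T)\ge(1+\eta)b&\ \Longrightarrow\ \mathrm{WADD}_{\mathbf d}(\tau_j)\le(1+o(1))T.
\end{aligned}\tag{13}
$$

In the first case, Chernoff's bound and (11) with $t=\eta/(4K_1)$ give
$$
\bar{\mathbb P}\big(Z_j(\boldsymbol\sigma^T)>(1-\eta/2)b\big)\le e^{-\eta^2b/(16K_1)}\to0.
$$
Lemma 1 with $z=(1-\eta/2)b$ proves the first implication.

In the second case, take $\theta=(f,g)$. The threshold in (3) is eventually at most $(1+\eta/2)b\le(1-\eta/4)G_j(T)$. Using $t=-\eta/(8K_1)$ in (11),
$$
\varepsilon_\theta(\boldsymbol\sigma^T)\le e^{-\eta^2b/(64K_1)}=o(1/L).
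$$
Take $U=\lceil4\Lambda^2b\rceil$. By (10), the statistic on a constant-size window of length $U$ eventually has mean at least $2b$. The same tail bound with $\eta=1$ verifies the hypothesis of Lemma 2. That lemma gives $\mathrm{WADD}_{\mathbf d}(\tau_j)\le T+o(Lb)$, which proves (13).

*Evaluation of $G_j$.* By (1) and (10), $I_s=(s^2/\Lambda)(1+O(1/L))$. Hence
$$
d_i=\Lambda b\big(c_i/s_i^2+O(1/L)\big).\tag{14}
$$
Equations (4) and (10) also give
$$
G_j(T)=\frac{1+o(1)}{\Lambda^2}\sum_{k\le T}\sigma_k^2+\frac{1+O(1/L)}{\Lambda}\sum_{k\le T}(\sigma_k-y_k^j)^2.\tag{15}
$$

First take $T=\lceil x\Lambda b\rceil$ with $x>0$ fixed. Then
$$
\frac{G_0(T)}b\to\int_0^x\sigma_*^2,\qquad\frac{G_1(T)}b\to V(x):=\min_y\int_0^x(\sigma_*-y)^2.
$$
The function $V$ is continuous. Away from the jumps of $\sigma_*$, its derivative is $(\sigma_*(x)-x^{-1}\int_0^x\sigma_*)^2$. Because $\sigma_*$ is nondecreasing, $V$ increases strictly once it is positive. After the last jump, $V(x)=\Theta-M^2/x$. So $x_1$ exists and is unique when $\Theta>1$.

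Since $\log L=o(b)$, we may apply (13) with constant $\eta$, for $x$ on either side of $x_0$ or $x_1$. This proves the assertions for $\Delta_0$, and for $\Delta_1$ when $\Theta>1$.

Next suppose that $T/(\Lambda b)\to\infty$. Then $\sum_{k\le T}\sigma_k^2\sim n^2T$, and
$$
\sum_{k\le T}(\sigma_k-y^1_k)^2=\sum_{i<K}d_i(n-s_i)^2-\frac1T\Big(\sum_{i<K}d_i(n-s_i)\Big)^2.
$$
Substituting (14) into (15),
$$
\frac{G_2(T)}b=(1+o(1))\frac{n^2T}{\Lambda^2b},\qquad
\frac{G_1(T)}b=\frac{G_2(T)}b+\Theta-\frac{M^2\Lambda b}{T}+O(1/L).\tag{16}
$$
For $T=\lceil x\Lambda^2b\rceil$, these two quantities tend to $n^2x$ and $n^2x+\Theta$. Applying (13) with constant $\eta$ proves the assertions for $\Delta_2$, and for $\Delta_1$ when $\Theta<1$.

Finally let $\Theta=1$, so that $M>0$. For $T=\lceil x\Lambda^{3/2}b\rceil$, (16) gives
$$
\sqrt\Lambda\,\Big(\frac{G_1(T)}b-1\Big)\longrightarrow n^2x-\frac{M^2}x.
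$$
The limit changes sign at $x=M/n$. For $x\ne M/n$, apply (13) with $\eta$ equal to a small constant times $L^{-1/2}$. This choice is admissible because $L\log L=o(b)$. Letting $x\to M/n$ proves the critical case. All the upper bounds were obtained for $\tau_j$, so part iii) follows as well. $\blacksquare$

### Proof of Theorem 3

i) By Lemma 3 and independence, $\bar{\mathbb E}\exp Z_2(\boldsymbol\sigma^T)\le e^{BT}$. Apply Markov's inequality in Lemma 1, with $e^{2z}=\gamma e^{BT}/T$. This gives
$$
\Delta_2\ge T\Big(1-2\sqrt{Te^{BT}/\gamma}\Big).
$$
The choice $T=\lfloor(b-3\log b)/B\rfloor$ proves the claim. If $m=n$, then $Z_1(\boldsymbol\sigma^T)=Z_2(\boldsymbol\sigma^T)$, so the argument also applies to $\Delta_1$.

ii) For $m=n$, Theorem 1 of [5] gives $\Delta_0\sim b/I_m$, and our Theorem 1 gives $\Delta_1\sim b/C_m$. Lemma 3 gives $I_m\ge(m+1)C_m$.

iii) Take $m=n$ and $L=2m$. Let $g=\mathrm{Bernoulli}(\epsilon)$, and let $f$ be the point mass at one. Then $B=\frac12\log(1/\epsilon)$. By convexity of the KL divergence, $I_m\le mD(f\|g)=2mB$.

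As in the lower bounds of [15], we compare the laws of a linear statistic. The sum of the readings is distributed as $m+\mathrm{Bin}(m,\epsilon)$ under $\bar p_m$, and as $\mathrm{Bin}(2m,(1+\epsilon)/2)$ under $Q_m$. The means agree, and the ratio of the variances is $r=2\epsilon/(1+\epsilon)$. Data processing, the central limit theorem and lower semicontinuity of the KL divergence give
$$
\liminf_{m\to\infty}C_m\ge D\big(\mathcal N(0,r)\|\mathcal N(0,1)\big)=\frac{r-1-\log r}2>B-1.
$$
Fix $\epsilon$ so that $B>1$, and then fix $m$ large enough that $C_m\ge B-1$. By Theorem 1, for $j=1,2$,
$$
\lim_{\gamma\to\infty}\frac{\Delta_j}{\log\gamma}\le\frac1{B-1},\qquad\frac{I_m}{C_m}\le\frac{2mB}{B-1}.
$$
Since $B\to\infty$ as $\epsilon\to0$, both assertions follow. $\blacksquare$
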